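# The Worst-Case Complexity of Learning Half-Spaces over Polytopes with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the domain consist of the integer points of a polytope in $\mathbb R^n$ given by any number of inequalities whose coefficients and right-hand sides are integers of absolute value at most $\gamma$. For every fixed $n\ge4$ we show that, in the worst case, $\Theta(\gamma^{\,n-1-1/(n-1)})$ membership queries are necessary and sufficient to identify a half-space over such a domain. The largest teaching dimension and the largest number of vertices of the integer hull have the same order. For $n=2,3$ the three quantities are determined up to a factor $O(\log^2\gamma)$. If unbounded polyhedra are admitted, the largest number of vertices of the integer hull is $\Theta(\gamma^{\,n-1-1/n})$ for every fixed $n\ge3$.

## 1 Introduction

We study exact learning of half-spaces with membership queries over a domain $M=P\cap\mathbb Z^n$, where $n$ is fixed. The polytope $P$ is given by $l$ inequalities whose coefficients and right-hand sides are integers of absolute value at most $\gamma$.

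Shevchenko and Zolotykh [15, Theorem 11] proved that for every $l>n$ and every $\gamma\ge\gamma_0(n,l)$ some such domain satisfies
$$\mathrm{MEMB}(\mathrm{HS}(M))\ \ge\ \mathrm{TD}(\mathrm{HS}(M))\ \ge\ D_n\,l^{\lfloor n/2\rfloor}\log^{n-1}\gamma , \tag{1}$$
where $D_n>0$ depends only on $n$. Here MEMB is the query complexity and TD is the teaching dimension. Their proof rests on integer hulls with many vertices [6] (see also [4]). For a given $\gamma$, the growth in $l$ must stop somewhere. We determine the strongest lower bound that can be obtained by increasing $l$.

The main result is Theorem 13. For fixed $n\ge4$, the maximum of $\mathrm{MEMB}(\mathrm{HS}(M))$ over all $l$ and all $P$ is
$$\Theta\bigl(\gamma^{\,n-1-\frac1{n-1}}\bigr). \tag{2}$$
The same holds for the teaching dimension and for the number of vertices of $\mathrm{Conv}\,M$. For $n=2,3$ these maxima are $\Omega(\gamma^{n-3/2})$ and $O(\gamma^{n-3/2}\log^2\gamma)$.

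The exponent depends on $P$ being bounded. For arbitrary polyhedra and fixed $n\ge3$, the largest number of vertices of the integer hull is $\Theta(\gamma^{n-1-1/n})$ (Theorem 15).

These results can be compared with the following ones. The algorithm of [14] makes $O(l^{\lfloor n/2\rfloor}\log^n\gamma)$ queries, and the integer hull has $O(l^{\lfloor n/2\rfloor}\log^{n-1}\gamma)$ vertices (see [7, 16]). Among bounds independent of $l$, Elbassioni, Lotker and Seidel [8] showed that $P$ itself has $O(\gamma^n)$ vertices. Gribanov, Malyshev and Shumilov [9] showed that the integer hull has $O(\Delta^{2n-1})$ vertices, where $\Delta$ is the largest absolute value of an $n\times n$ minor of the constraint matrix. In the other direction, the integer points of the standard paraboloid give $\Omega(\gamma^{(n-1)/2})$ vertices. We know of no larger lower bound in the literature.

The upper bound in (2) is obtained by comparing volumes in the space of points and in the space of functionals (Sects. 3 and 4). The lower bound comes from integer points near a randomly sheared hyperboloid (Sect. 5). Remaining questions are listed in Sect. 7.

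## 2 Preliminaries

Let $M\subset\mathbb R^n$ be finite and non-empty. A *half-space* over $M$ is a set $c=\{x\in M\mid a\cdot x\le a_0\}$ with $a\in\mathbb R^n$ and $a_0\in\mathbb R$. No bound is imposed on $a$ or $a_0$. The class of all half-spaces over $M$ is denoted by $\mathrm{HS}(M)$. It is closed under complementation in $M$.

A learner knows $M$ and asks questions "Is $x\in c$?" for $x\in M$. The least worst-case number of questions needed to identify $c\in\mathrm{HS}(M)$ is $\mathrm{MEMB}(\mathrm{HS}(M))$. A *teaching set* for $c$ is a subset of $M$ on which $c$ differs from every other half-space. The *teaching dimension* $\mathrm{TD}(\mathrm{HS}(M))$ is the least $t$ such that every half-space has a teaching set of at most $t$ points. It does not exceed $\mathrm{MEMB}(\mathrm{HS}(M))$.

We use two results of [15].

* Every half-space $c$ has a unique minimum teaching set $T(c)$. It consists of those $x\in M$ for which changing the label of $x$ alone gives a half-space. This is Corollary 7 and Theorem 9 of [15], with the remark following that theorem, applied in the affine hull of $M$.
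* For $c=M$, the set $T(c)$ is the vertex set of $\mathrm{Conv}\,M$ [15, Lemma 10].

A polyhedron has *height at most* $\gamma$ if it is given by finitely many inequalities $a_i\cdot x\le b_i$ with $(a_i,b_i)\in\mathbb Z^{n+1}\cap[-\gamma,\gamma]^{n+1}$. Let $\mathcal P(n,\gamma)$ be the class of bounded polyhedra of height at most $\gamma$ that contain an integer point. Let $N(P)$ be the vertex set of the *integer hull* $\mathrm{Conv}(P\cap\mathbb Z^n)$. For $P\in\mathcal P(n,\gamma)$ and $M=P\cap\mathbb Z^n$ we thus have
$$|N(P)|\le \mathrm{TD}(\mathrm{HS}(M))\le\mathrm{MEMB}(\mathrm{HS}(M)). \tag{3}$$

Throughout, $n\ge2$, $\gamma\ge2$, and logarithms are binary. The vectors $e_1,\dots,e_n$ are the coordinate unit vectors, and $|x|$ is the Euclidean norm. We write $f\ll g$ or $g\gg f$ for $f=O(g)$, and $f\asymp g$ if $f\ll g\ll f$. Implied constants depend only on $n$ unless stated otherwise.

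## 3 Auxiliary Results

In this section $Q=\{x\mid a_i\cdot x\le\beta_i,\ i=1,\dots,l\}$ has arbitrary real data, and the vectors $a_i$ span $\mathbb R^n$. Put $s_i(x)=\beta_i-a_i\cdot x$. For a point $x$ with all $s_i(x)>0$ define
$$B(x)=\{z\mid |a_i\cdot z|\le s_i(x)\text{ for all }i\},\qquad R(x)=x+\tfrac17B(x),$$
$$K(x)=\mathrm{Conv}\Bigl\{0,\frac{a_1}{s_1(x)},\dots,\frac{a_l}{s_l(x)}\Bigr\},\qquad v(x)=\mathrm{vol}\,K(x).$$
Then $x+B(x)\subseteq Q$, and
$$a\cdot(y-x)\le1\qquad\text{for all } a\in K(x),\ y\in Q. \tag{4}$$
A finite set $Y$ of such points is a *packing* if the sets $R(x)$, $x\in Y$, are pairwise disjoint.

The set $x+B(x)$ is the Macbeath region of $x$, a standard tool for integer hulls [5]. The idea of counting such regions by their volumes both in a body and in its polar is known from polytope approximation [2].

Let $o$ be the centroid of $K(x)$. We use the classical inclusion
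$$K(x)-o\subseteq-n\,(K(x)-o), \tag{5}$$
valid for every convex body and its centroid. The *core* of $K(x)$ is $K^0(x)=\frac12(o+K(x))$. It lies in $K(x)$ and has volume $2^{-n}v(x)$.

**Lemma 1.** $\mathrm{vol}\,B(x)\asymp1/v(x)$.

*Proof.* The body $B(x)$ is the polar of $S=\mathrm{Conv}(K(x)\cup-K(x))$. Since $K(x)\subseteq S\subseteq K(x)-K(x)$, inclusion (5) gives $\mathrm{vol}\,S\asymp v(x)$. By John's theorem, $E\subseteq S\subseteq\sqrt nE$ for an ellipsoid $E$ centred at $0$. Hence $\mathrm{vol}\,S\cdot\mathrm{vol}\,B(x)\asymp1$. □

**Lemma 2.** *Let $Y$ be a packing and $x\in Y$. There are $O(1)$ points $y\in Y$ such that $K^0(x)$ meets $2K(y)$ and $K^0(y)$ meets $2K(x)$.*

*Proof.* Let $a\in K^0(x)\cap2K(y)$. Fix $i$, and put $a'=a_i/s_i(x)$ and $\mu=1/(2n+2)$. By (5), $o$ is a convex combination of $a'$, with weight $1/(n+1)$, and another point of $K(x)$. Therefore $a=\mu a'+(1-\mu)a''$ for some $a''\in K(x)$.

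By (4), $a\cdot(x-y)\le2$ and $a''\cdot(x-y)\ge-1$. It follows that
$$\frac{s_i(y)-s_i(x)}{s_i(x)}=a'\cdot(x-y)\le\frac3\mu .$$
Thus $s_i(y)\le Cs_i(x)$ for all $i$, where $C=6n+7$. By symmetry, $s_i(x)\le Cs_i(y)$.

Consequently $R(y)$ lies in $x+2C\,B(x)$ and has volume at least $(7C)^{-n}\,\mathrm{vol}\,B(x)$. Since the sets $R(y)$ are disjoint, there are $O(1)$ of them. □

Call the system defining $Q$ *simple* if exactly $n$ inequalities are tight at each vertex $w$. Denote their index set by $I_w$, and put $\Delta_w=|\det(a_i)_{i\in I_w}|$.

**Lemma 3.** *Let the system be simple, and let $Y$ be a packing with $s_i(x)\ge1/4$ for all $i$ and all $x\in Y$. For $0<\delta\le1$,*
$$\sum_{x\in Y}v(x)^\delta\ll\sum_w\Delta_w^\delta ,$$
*where $w$ runs over the vertices of $Q$ and the constant depends on $n$ and $\delta$.*

*Proof.* Put $\sigma_w(x)=\mathrm{Conv}(\{0\}\cup\{a_i/s_i(x)\mid i\in I_w\})\subseteq K(x)$. These simplices cover $K(x)$. Indeed, by (4) a functional $a\in K(x)$ attains its maximum over $Q$ at some vertex $w$. Then $a=\sum_{i\in I_w}\lambda_ia_i$ with $\lambda_i\ge0$, and $\sum\lambda_is_i(x)=a\cdot(w-x)\le1$.

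Whenever $\sigma_w(x)$ meets $K^0(x)$, give $x$ the label $(w,j)$, where $j=(\lfloor\log s_i(x)\rfloor)_{i\in I_w}$. All $j_i$ are at least $-2$, and $\mathrm{vol}\,\sigma_w(x)\le\Delta_w2^{-\sum j_i}$. The simplices in question cover the core. Since $t\mapsto t^\delta$ is subadditive,
$$(2^{-n}v(x))^\delta\le\sum_{\text{labels }(w,j)\text{ of }x}\Delta_w^\delta\,2^{-\delta\sum j_i}.$$

If $x$ and $y$ share a label $(w,j)$, then $\sigma_w(x)\subseteq2\sigma_w(y)$ and $\sigma_w(y)\subseteq2\sigma_w(x)$. By Lemma 2, each label is therefore used $O(1)$ times. Summing over $x$, and then summing the geometric series in $j$, proves the lemma. □

For $H,X>0$ let $U_j(Q,H,X)$ be the set of all $a\in\mathbb R^n$ such that $a\cdot y\le H$ for every $y\in Q$, and $a\cdot y\ge-H$ for some $y\in Q$ with $|y_j|\ge X$.

**Lemma 4.** *On any line parallel to $e_j$:*

*1) the points $z$ of a convex set $G$ for which $z+he_j$ or $z-he_j$ lies outside $G$, where $h>0$, occupy length at most $2h$;*

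*2) the points of $U_j(Q,H,X)$ occupy length at most $6H/X$.*

*Proof.* The first assertion holds because $G$ meets the line in an interval. For the second, take $G=\{a\mid a\cdot y\le H\text{ for all }y\in Q\}$ and $h=3H/X$. If $a\cdot y\ge-H$ and $|y_j|\ge X$, then $(a\pm he_j)\cdot y\ge2H$ for one of the signs. □

## 4 Separated Sets in Polyhedra of Bounded Height

Let $P=\{x\mid a_i\cdot x\le b_i\}$ be a non-empty polyhedron of height at most $\gamma$. Assume that the $a_i$ are non-zero and span $\mathbb R^n$. Choose generic $\beta_i\in(b_i+\frac12,b_i+1)$, so that no $n+1$ of the hyperplanes $a_i\cdot x=\beta_i$ have a common point. We apply the notation of Sect. 3 to $Q=\{x\mid a_i\cdot x\le\beta_i\}$. This system is simple, $Q\cap\mathbb Z^n=P\cap\mathbb Z^n$, and $s_i\ge1/2$ on $P$.

A finite subset of $P$ is *separated* if, for any two distinct points $x,y$ of it, at least one of $2x-y$ and $2y-x$ lies outside $Q$. This is a variant of the separation property of Shevchenko [13] and of the reflection argument of Hayes and Larman [10].

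**Lemma 5.** *If $P$ is bounded, there is a unit vector $e$ such that $|e\cdot x|\ll\gamma$ on $Q$.*

*Proof.* Boundedness implies $0\in\mathrm{Conv}\{a_i\}$. By Carathéodory's theorem, $0=\sum\lambda_ia_i$ is a convex combination in which some weight, say $\lambda_1$, is at least $1/(n+1)$. On $Q$ we have $\sum\lambda_is_i(x)=\sum\lambda_i\beta_i\le\gamma+1$. Hence $0\le s_1(x)\le(n+1)(\gamma+1)$, so $|a_1\cdot x|\ll\gamma$. Since $|a_1|\ge1$, we may take $e=a_1/|a_1|$. □

Fix $d\in\{n-1,n\}$ with $d\ge2$. The value $d=n-1$ is allowed only if $P$ is bounded. In that case we pass to orthonormal coordinates in which $e=e_n$, so that $|x_n|\ll\gamma$ on $Q$. This preserves the inequalities $|a_i|\le\sqrt n\,\gamma$ and $\Delta_w\ge1$. In both cases put
$$\|x\|=\max_{j\le d}|x_j|.$$

**Lemma 6.** *The points $x$ of a separated set can be replaced by distinct points $y$ that form a packing and satisfy*
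$$s_i(y)\ge\tfrac14\ \text{ for all } i,\qquad v(y)\asymp v(x),\qquad \|y\|\gg1/\gamma,\qquad\|z\|\le2\|y\|\ \text{ for all }z\in R(y).$$

*Proof.* Let $y$ maximize $\|\cdot\|$ on $x+\frac16B(x)$. Then $\frac56s_i(x)\le s_i(y)\le\frac76s_i(x)$. This gives the first two properties, and also
$$R(y)\subseteq y+\tfrac16B(x)\subseteq x+\tfrac13B(x).$$

For $z\in\frac16B(x)$ we have $2\|z\|\le\|x+z\|+\|x-z\|\le2\|y\|$. This gives the fourth property. It also gives the third, because $B(x)$ contains the ball of radius $1/(2\sqrt n\,\gamma)$ about $0$.

Finally, suppose that $x+\frac13B(x)$ meets $x'+\frac13B(x')$. Then $s_i(x')\le2s_i(x)$ and $s_i(x)\le2s_i(x')$ for all $i$. Thus both $2x-x'$ and $2x'-x$ lie in $Q$, which forces $x=x'$. □

Let $Y$ be the packing given by Lemma 6. For $x\in Y$ put
$$\rho(x)=\max_i\frac{\|a_i\|}{s_i(x)}=\max_{a\in K(x)}\|a\|.$$
Then $0<\rho(x)\ll\gamma$. For integer powers of two $X,\rho,V$, let $Y(X,\rho,V)$ consist of the points $x\in Y$ with
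$$X\le\|x\|<2X,\qquad\rho\le\rho(x)<2\rho,\qquad V\le v(x)<2V.$$

**Lemma 7.** *The following bounds hold:*
$$|Y(X,\rho,V)|\ll \frac{V\gamma^{n-d}X^{d-1}}{\rho}, \tag{6}$$
$$|Y(X,\rho,V)|\ll\frac{\gamma^{n-d+1}\rho^{d-1}}{XV}. \tag{7}$$
*If $P$ is bounded and $0<\delta\le1$, then also, with a constant depending on $n$ and $\delta$,*
$$|Y(X,\rho,V)|\ll\frac{\gamma^n}{XV^\delta}. \tag{8}$$

*Proof.* We begin with (6). Let $x\in Y(X,\rho,V)$. There are $i$ and $j\le d$ with $|a_{ij}|\ge\rho s_i(x)$. For $z\in R(x)$ we have $s_i(z)\le\frac87s_i(x)$, so one of the points $z\pm(2/\rho)e_j$ lies outside $Q$. Moreover, $z\in Q$, $\|z\|\le4X$, and $|z_n|\ll\gamma$ if $d=n-1$.

By the first part of Lemma 4, applied for each $j\le d$, the union of these sets $R(x)$ has volume $O(\gamma^{n-d}X^{d-1}/\rho)$. They are disjoint, and each has volume $\gg1/V$ by Lemma 1. This proves (6).

We turn to (7). Recall that $s_i(x)\ge1/4$, $|\beta_i|\le2\gamma$, and $a_i\cdot x/s_i(x)=\beta_i/s_i(x)-1$. Hence every $a\in K(x)$ satisfies $a\cdot y\le8\gamma$ on $Q$ and $a\cdot x\ge-9\gamma$. It follows that $K(x)\subseteq U_j(Q,9\gamma,X)$ for some $j\le d$. Also $\|a\|\le2\rho$ and $|a|\ll\gamma$ on $K(x)$.

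By the second part of Lemma 4, the union of these sets $K(x)$ has volume $O(\gamma^{n-d}\rho^{d-1}\cdot\gamma/X)$. Their cores have volume at least $2^{-n}V$, and by Lemma 2 each point lies in $O(1)$ cores. This proves (7).

To prove (8), it suffices to count the set $Y'$ of those $x\in Y(X,\rho,V)$ with $x_j\ge X$, for one fixed $j\le d$. The case $x_j\le-X$ is symmetric. We may assume $Y'\ne\emptyset$, so that $1/X\ll\gamma$.

Add to the system the inequality
$$-x_j/X\le-\beta_0,$$
with a generic $\beta_0\in(\frac14,\frac12)$. The result is a simple system defining a polytope $Q'$. On $Y'$ the new inequality has slack at least $1/2$. Passing from $Q$ to $Q'$ can only shrink $B(x)$ and enlarge $K(x)$. So $Y'$ is a packing for $Q'$, and Lemma 3 gives
$$|Y'|\,V^\delta\ll\sum_w\Delta_w^\delta\le\sum_w(1+\Delta_w), \tag{9}$$
where $w$ runs over the vertices of $Q'$.

Consider the simplices spanned by $0$ and the $n$ rows of the enlarged system that are tight at $w$. They have volumes $\Delta_w/n!$. Their interiors are disjoint, because they lie in the normal cones of distinct vertices. (This observation also underlies the bound of [8].)

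A functional $a$ in the simplex of $w$ attains its maximum over $Q'$ at $w$, and $|a\cdot w|\le2\gamma$. Since $w_j\ge X/4$, all the simplices lie in $U_j(Q',2\gamma,X/4)$. They also lie in a ball of radius $O(\gamma)$ about $0$. Lemma 4 now yields
$$\sum_w\Delta_w\ll\gamma^n/X.$$

Every vertex off the new hyperplane has $\Delta_w\ge1$, so there are $O(\gamma^n/X)$ such vertices. Since $Q'$ is bounded, every vertex on the new hyperplane is joined by an edge to a vertex off it. Each vertex has $n$ edges, so $Q'$ has $O(\gamma^n/X)$ vertices in all. Now (8) follows from (9). □

**Theorem 8.** *Let $P$ be a polyhedron of height at most $\gamma$.*

*1) If $n\ge4$ and $P$ is bounded, every separated subset of $P$ has $O(\gamma^{n-1-1/(n-1)})$ points.*

*2) If $n\in\{2,3\}$ and $P$ is bounded, every separated subset of $P$ has $O(\gamma^{n-3/2}\log^2\gamma)$ points.*

*3) If $n\ge3$, then $|N(P)|\ll\gamma^{n-1-1/n}$, whether or not $P$ is bounded.*

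*Proof.* We may assume that $P$ is non-empty. If the $a_i$ do not span $\mathbb R^n$, then $P$ is unbounded and $N(P)=\emptyset$. So the assumptions of this section can be made. Put
$$m=d-1,\qquad F=\gamma^{n-1-1/d},\qquad X=L\gamma^{1+1/d},\qquad\rho=\gamma/t.$$
Each of $L,t,V$ runs over a geometric progression with ratio $2$, and $t\gg1$. Bounds (6), (7) and (8) become, respectively,
$$\frac{|Y(X,\rho,V)|}{F}\ll VtL^m,\qquad\frac{|Y(X,\rho,V)|}{F}\ll\frac{1}{Vt^mL},\qquad\frac{|Y(X,\rho,V)|}{F}\ll\frac{1}{V^\delta L}. \tag{10}$$
For $A_1,A_2>0$, summing two geometric series gives
$$\sum_L\min(A_1L^m,\ A_2/L)\ll(A_1A_2^m)^{1/d}. \tag{11}$$

Suppose that $d\ge3$, that is, $m\ge2$. By (11) and the first two bounds in (10),
$$\sum_X|Y(X,\rho,V)|\ll F\,\bigl(V^{1-m}\,t^{1-m^2}\bigr)^{1/d}.$$
Both exponents are negative. Hence, for any constant $V_0>0$ depending only on $n$,
$$\sum_{V\ge V_0}\ \sum_{\rho}\ \sum_X|Y(X,\rho,V)|\ll F. \tag{12}$$

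For the first assertion take $d=n-1$. In view of (12), only the terms with $V<1$ remain. Put $\delta=1/(8m)$ and apply (11) with $A_1=Vt$ and $A_2=\min(V^{-1}t^{-m},V^{-\delta})$. Then
$$A_1A_2^m\le Vt\,(V^{-1}t^{-m})^{3/4}\,V^{-\delta m}=V^{1/8}\,t^{1-3m/4}.$$
The exponent of $V$ is positive and that of $t$ is negative. So the terms with $V<1$ also contribute $O(F)$, and $|Y|\ll F$.

For the second assertion take $d=2$, so that $m=1$ and $F=\gamma^{n-3/2}$. The first two bounds in (10) are then reciprocal, and they give $\sum_V|Y(X,\rho,V)|\ll F$ for each pair $X,\rho$. By Cramer's rule, $Q$ lies in a ball of radius $O(\gamma^n)$ about $0$. Hence $\gamma^{-1}\ll X\ll\gamma^n$. Since $e_1/\rho(x)\in B(x)$, we also have $\gamma^{-n}\ll\rho\ll\gamma$. Thus only $O(\log^2\gamma)$ pairs $X,\rho$ occur.

For the third assertion take $d=n$. A point $x\in N(P)$ is not the midpoint of two other integer points of $Q$. Therefore $N(P)$ is separated, and $B(x)$ contains no non-zero integer vector. Minkowski's convex body theorem gives $\mathrm{vol}\,B(x)\le2^n$, so $v(x)\gg1$ by Lemma 1. By Lemma 6 the same holds on $Y$, and (12) counts all of $Y$. □

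## 5 Polyhedra with Many Integer Vertices

For a lattice $\Lambda\subset\mathbb R^n$, let $\Lambda^*=\{\varphi\mid\varphi\cdot z\in\mathbb Z\text{ for all }z\in\Lambda\}$ be its dual. Put $\varepsilon=3^{1-n}/4$. Call $\Lambda$ *good* if $1\le\det\Lambda\le2$ and all non-zero vectors of $\Lambda$ have length at least $\varepsilon$.

**Lemma 9.** *There is $r\ge1$, depending only on $n$, such that for every good lattice $\Lambda$:*

*1) every point of $\mathbb R^n$ is within distance $r$ of $\Lambda$;*

*2) $\Lambda^*$ contains $n$ linearly independent vectors of length at most $r$ whose last coordinates are at least $1$.*

*Proof.* By Hermite's theorem, $\Lambda$ has a basis whose lengths have product $O(\det\Lambda)$. Each length is at least $\varepsilon$, so each is $O(1)$. By Cramer's rule, the vectors $z_1^*,\dots,z_n^*$ of the dual basis also have length $O(1)$. Let $r_0=r_0(n)$ bound the sum of the lengths in either basis. Then every point is within $r_0$ of $\Lambda$ and within $r_0$ of $\Lambda^*$.

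Choose $\varphi_0\in\Lambda^*$ within $r_0$ of $(2r_0+1)e_n$. The vectors $\varphi_0,\varphi_0+z_1^*,\dots,\varphi_0+z_n^*$ span $\mathbb R^n$. Their last coordinates are at least $1$, and their lengths are at most $r=4r_0+1$. □

**Theorem 10.** *Let $n\ge3$ and $d\in\{n-1,n\}$. For every $\gamma\ge2$ there is a polyhedron of height at most $\gamma$ with $\Omega(\gamma^{n-1-1/d})$ integer vertices. For $d=n-1$ it can be chosen bounded.*

*Proof.* For every sufficiently large integer $g$ we construct such a polyhedron of height $O(g)$ with $\Omega(g^{n-1-1/d})$ integer vertices. This suffices: for large $\gamma$ take $g$ to be a small constant fraction of $\gamma$, and for the remaining $\gamma$ take the unit cube.

*Local coordinates.* Put
$$k=g^{1+1/d},\qquad\lambda=(k/g)^{(n-d)/2}.$$
Then $1\le\lambda\le\sqrt{k/g}$. Since $(k/g)^d=g$, we have
$$(k/g)^{(n-1)/2}=\lambda g/\sqrt k. \tag{13}$$
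For $x\in\mathbb R^n$ write $x'=(x_1,\dots,x_{n-1})$ and
$$w(x)=(\sqrt k,\ \lambda x_1,\ x_2,\dots,x_{n-2})\in\mathbb R^{n-1}.$$
Let $\tau\in[0,1]^{n-1}$ be a vector to be chosen later. For $\xi=(\xi_0,\dots,\xi_{n-2})$ in the box
$$\Xi=\Bigl[\frac1{\sqrt k},\frac2{\sqrt k}\Bigr]\times\Bigl[\frac1\lambda,\frac2\lambda\Bigr]\times[0,1]^{n-3}$$
define an affine map $\Phi_\xi=(u_\xi,f_\xi)\colon\mathbb R^n\to\mathbb R^{n-1}\times\mathbb R$ by
$$u_\xi(x)=\sqrt{g/k}\,\bigl(w(x)-x_{n-1}\xi\bigr),\qquad f_\xi(x)=g\bigl(x_n+\tau\cdot x'-2\xi\cdot w(x)+|\xi|^2x_{n-1}\bigr).$$
The hyperplane $f_\xi=0$ touches the hyperboloid $x_{n-1}(x_n+\tau\cdot x')=|w(x)|^2$ at the point where $\Phi_\xi=0$.

Let $L_\xi$ be the linear part of $\Phi_\xi$, and let $\Lambda_\xi=L_\xi\mathbb Z^n$. The matrix $L_\xi$ is triangular when the variables are ordered as $x_{n-1},x_1,\dots,x_{n-2},x_n$. By (13),
$$\det\Lambda_\xi=g\,(g/k)^{(n-1)/2}\lambda\,\xi_0=\sqrt k\,\xi_0\in[1,2].$$
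Since $|\xi|\ll1$ and $\lambda\xi_1\le2$, all entries of $L_\xi$ are $O(g)$. So are the entries of
$$\Phi_\xi(0)=(\sqrt g,\,0,\dots,0,\,-2g\sqrt k\,\xi_0).$$

*Choice of $\tau$.* Fix $\xi$ and let $\tau$ be uniformly distributed. We claim that $\Lambda_\xi$ is good with probability at least $1/2$.

Suppose that $z\in\mathbb Z^n\setminus\{0\}$ and $|L_\xi z|<\varepsilon$. Then $z'\ne0$, since otherwise $|L_\xi z|\ge g$. The first coordinate of $L_\xi z$ gives $|z_{n-1}|\le\sqrt k\sqrt{k/g}$. For a given $z_{n-1}$, the next coordinates confine $z_1$ to an interval of half-length $\sqrt{k/g}/\lambda$, and each of $z_2,\dots,z_{n-2}$ to an interval of half-length $\sqrt{k/g}$.

These $n-1$ half-lengths are at least $1$, and their product is $g$ by (13). Hence $z'$ belongs to a set of at most $3^{n-1}g$ vectors, and this set does not depend on $\tau$.

For each non-zero integer vector $z'$, the number $\tau\cdot z'$ is uniformly distributed modulo $1$. So the probability that some integer $z_n$ makes the last coordinate of $L_\xi z$ smaller than $\varepsilon$ in absolute value is at most $2\varepsilon/g$. The union bound gives $2\cdot3^{n-1}\varepsilon=1/2$, which proves the claim.

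Take a cubic grid of step $15r/\sqrt{gk}$ with one node at a corner of $\Xi$. By (13), the number of its nodes in $\Xi$ is at least
$$(15r)^{1-n}\,\frac{(gk)^{(n-1)/2}}{\lambda\sqrt k}=(15r)^{1-n}\,\frac{g^n}{k}.$$
Fix $\tau$ for which $\Lambda_\xi$ is good at no fewer than half of these nodes, and let $\Gamma$ be the set of such nodes. Then $|\Gamma|\gg g^{n-1-1/d}$.

*The polyhedron.* For each $\xi\in\Gamma$, use Lemma 9 to choose $x^\xi\in\mathbb Z^n$ with $|\Phi_\xi(x^\xi)|\le r$. For each of the $n$ vectors $\varphi\in\Lambda_\xi^*$ given by that lemma, impose the inequality
$$\varphi\cdot\Phi_\xi(x)\ \ge\ \varphi\cdot\Phi_\xi(x^\xi). \tag{14}$$
Let $P$ be defined by all these inequalities.

Inequality (14) can be written as $a\cdot x\ge a\cdot x^\xi$ with $a=L_\xi^{\mathrm T}\varphi$. The vector $a$ is integer because $\varphi\in\Lambda_\xi^*$, and its entries are $O(g)$. The integer $a\cdot x^\xi=\varphi\cdot(\Phi_\xi(x^\xi)-\Phi_\xi(0))$ is also $O(g)$. Thus $P$ has height $O(g)$.

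We show that $x^\eta$ satisfies (14) strictly whenever $\eta\in\Gamma$ and $\eta\ne\xi$. Put $\kappa=x^\eta_{n-1}/k$. The first coordinate of $\Phi_\eta(x^\eta)$ is $\sqrt g\,(1-\kappa\sqrt k\,\eta_0)$, and $1\le\sqrt k\,\eta_0\le2$. Hence $1/3\le\kappa\le2$ for large $g$.

Put $\zeta=\sqrt{gk}\,(\eta-\xi)$, so that $|\zeta|\ge15r$. Direct substitution gives
$$u_\xi(x^\eta)=u_\eta(x^\eta)+\kappa\zeta,\qquad f_\xi(x^\eta)=f_\eta(x^\eta)+2\zeta\cdot u_\eta(x^\eta)+\kappa|\zeta|^2.$$
Therefore $|u_\xi(x^\eta)|\le r+2|\zeta|$ and $f_\xi(x^\eta)\ge|\zeta|^2/3-2r|\zeta|-r>0$. Since $\varphi$ has length at most $r$ and last coordinate at least $1$,
$$\varphi\cdot\Phi_\xi(x^\eta)\ \ge\ \tfrac13|\zeta|^2-4r|\zeta|-r-r^2\ \ge\ 13r^2\ >\ \varphi\cdot\Phi_\xi(x^\xi).$$

So the points $x^\xi$, $\xi\in\Gamma$, are distinct and lie in $P$. At each of them $n$ linearly independent inequalities are tight. They are therefore integer vertices of $P$.

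*Boundedness.* Let $d=n-1$, so that $\lambda^2=k/g$. The second coordinate of $\Phi_\eta(x^\eta)$ is then $x_1^\eta-\kappa g\lambda\eta_1$. Hence $g/4\le x_1^\eta\le5g$ for large $g$.

The remaining coordinates of $u_\eta$ show that $x_j^\eta=O(k)$ for $2\le j\le n-1$. The formula for $f_\eta$ then gives $x_n^\eta=O(k)$. As $k\le g^{3/2}$, for large $g$ all the points $x^\eta$ satisfy
$$x_1\le5g,\qquad-gx_1\le x_j\le gx_1\quad(j=2,\dots,n).$$
Adding these inequalities makes $P$ bounded. The height remains $O(g)$, and every $x^\eta$ remains a vertex. □

## 6 Bounds for the Teaching Dimension and the Learning Complexity

The next lemma is a form of the reflection property of teaching sets used by Chirkov and Zolotykh [7, Corollary 1].

**Lemma 11.** *Let $P\in\mathcal P(n,\gamma)$, $M=P\cap\mathbb Z^n$ and $c\in\mathrm{HS}(M)$. Then $T(c)\cap c$ and $T(c)\setminus c$ are separated.*

*Proof.* By complementation it suffices to treat $T(c)\cap c$. Let $x\ne y$ belong to this set, and suppose that both $2x-y$ and $2y-x$ lie in $Q$. Being integer, they lie in $M$.

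The set $c\setminus\{x\}$ is a half-space that contains $y$ but not $x$. Since $x$ is the midpoint of $y$ and $2x-y$, this half-space does not contain $2x-y$. So $2x-y\notin c$, and similarly $2y-x\notin c$. But $x\in c$ lies on the segment between these two points, a contradiction. □

To pass from teaching to learning we use the greedy method of Moshkov [12] and Hegedüs [11]. Its short proof is included.

**Lemma 12.** *If $t\ge\max\{\mathrm{TD}(\mathrm{HS}(M)),\,n+2\}$, then*
$$\mathrm{MEMB}(\mathrm{HS}(M))\le t+\frac{t}{\log t}\,\log|\mathrm{HS}(M)|.$$

*Proof.* For every $f\subseteq M$ there is a set $S\subseteq M$ of at most $t$ points on which at most one half-space agrees with $f$. If $f$ is a half-space, take $S=T(f)$. Otherwise apply Kirchberger's theorem: if two finite sets in $\mathbb R^n$ cannot be strictly separated by a hyperplane, then this already fails on at most $n+2$ of their points.

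The learner works in rounds. Let $C$ be the set of half-spaces consistent with the answers at the start of a round. Let $f$ be their pointwise majority vote, and take $S$ for this $f$. The learner asks the points of $S$ one at a time. It always chooses a point at which the largest number of still consistent half-spaces disagree with $f$.

If all answers agree with $f$, the target is identified. Otherwise the round ends at the first disagreement, say at the $j$-th question. By the greedy choice, each earlier answer of the round removed at least as many half-spaces as now remain. So at most $|C|/j$ remain. By the majority rule, at most $|C|/2$ remain.

Since $t\ge4$, we have $j\le(t/\log t)\log\max\{2,j\}$ for $1\le j\le t$. Hence the rounds that end in a disagreement use at most $(t/\log t)\log|\mathrm{HS}(M)|$ questions in total. A final round without a disagreement uses at most $t$. □

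**Theorem 13.** *Let $E(n,\gamma)$ be the maximum over $P\in\mathcal P(n,\gamma)$ of any one of the quantities*
$$|N(P)|,\qquad\mathrm{TD}(\mathrm{HS}(P\cap\mathbb Z^n)),\qquad\mathrm{MEMB}(\mathrm{HS}(P\cap\mathbb Z^n)).$$
*There are positive $C_n$ and $C_n'$, depending only on $n$, such that for all $\gamma\ge2$*
$$C_n\,\gamma^{\,n-1-\frac1{n-1}}\le E(n,\gamma)\le C_n'\,\gamma^{\,n-1-\frac1{n-1}}\qquad(n\ge4),$$
$$C_n\,\gamma^{\,n-\frac32}\le E(n,\gamma)\le C_n'\,\gamma^{\,n-\frac32}\log^2\gamma\qquad(n=2,3).$$

*Proof.* By (3), it suffices to prove the lower bounds for $|N(P)|$ and the upper bounds for MEMB.

For $n\ge3$ the lower bound is Theorem 10 with $d=n-1$. For $n=2$ and $\gamma\ge16$, take the polygon with vertices $(j,j^2)$, $0\le j\le q$, where $q=\lfloor\sqrt\gamma/2\rfloor$. It is given by $x_2\le qx_1$ and $x_2\ge(2j+1)x_1-j(j+1)$ for $0\le j<q$, so its height is at most $\gamma$. For smaller $\gamma$ take the unit square.

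Now let $P\in\mathcal P(n,\gamma)$ and $M=P\cap\mathbb Z^n$. Let $t$ be a sufficiently large constant multiple of $\gamma^{n-1-1/(n-1)}$ if $n\ge4$, and of $\gamma^{n-3/2}\log^2\gamma$ if $n=2,3$. By Lemma 11 and Theorem 8, this $t$ satisfies the hypothesis of Lemma 12. Clearly $\log t\gg\log\gamma$.

By Cramer's rule, $|M|\ll\gamma^{n^2}$. Half-spaces have VC-dimension at most $n+1$, so $|\mathrm{HS}(M)|\le(|M|+1)^{n+1}$. Thus $\log|\mathrm{HS}(M)|\ll\log\gamma$, and Lemma 12 gives $\mathrm{MEMB}(\mathrm{HS}(M))\ll t$. □

Comparing Theorem 13 with (1), we obtain a restriction on the range of that bound.

**Corollary 14.** *Let $n\ge4$ and $\gamma\ge2$. If (1) holds for some polytope given by $l$ inequalities of height at most $\gamma$, then*
$$l^{\lfloor n/2\rfloor}\log^{n-1}\gamma\ll\gamma^{\,n-1-\frac1{n-1}}.\qquad\square$$

For example, the threshold in [15, Theorem 11] must satisfy $\gamma_0(4,l)\gg l^{3/4}$.

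The third assertion of Theorem 8, together with Theorem 10 for $d=n$, settles the corresponding question for polyhedra that need not be bounded.

**Theorem 15.** *For fixed $n\ge3$ and all $\gamma\ge2$, the maximum of $|N(P)|$ over all polyhedra $P\subseteq\mathbb R^n$ of height at most $\gamma$ is $\Theta(\gamma^{\,n-1-1/n})$.* □

## 7 Related Results and Open Problems

Andrews [1] proved that a full-dimensional lattice polytope of volume $V$ has $O(V^{(n-1)/(n+1)})$ vertices. The integer hull of a ball attains this order [5]. Theorems 13 and 15 are counterparts of these results in which the size of the inequalities replaces the volume.

The bound on the right-hand sides is essential. There are $\Theta(\gamma^n)$ primitive vectors in $[-\gamma,\gamma]^n$. Circumscribe about a ball the polytope having all of them as facet normals, perturb the right-hand sides to make it simple and rational, and dilate it. This gives a lattice polytope with $\Omega(\gamma^n)$ vertices, the order of the upper bound in [8].

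The choice of $\tau$ in Theorem 10 is made by averaging, as in the lower bounds of Veselov and Chirkov (see [16]). We do not have an explicit choice.

For $n=2,3$ the power of the logarithm in Theorem 13 remains open. Balog and Bárány [3] showed that the integer hull of $\{x_1x_2\ge q,\ x_1,x_2>0\}$ has $\Theta(q^{1/3}\log q)$ vertices. This suggests that a logarithmic factor does occur in these dimensions.

Finally, (1) concerns a fixed $l$ and large $\gamma$, while Theorem 13 leaves $l$ unrestricted. The joint dependence on $l$ and $\gamma$ between these ranges is not determined here. In particular, our construction spends $n$ inequalities on each prescribed vertex. We do not know whether, for $n\ge4$, the order (2) can be reached with substantially fewer inequalities.
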